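# Tail Probabilities for Integrated Square Error of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

Hall's central limit theorem for the integrated square error of a kernel density estimator is extended to the tails of the distribution. The kernel is a bounded probability density, the density being estimated is uniformly continuous on $\mathbb R^p$, and the bandwidth satisfies $h\to0$ and $nh^p\to\infty$. We obtain a Cramér-type theorem for both tails, and the logarithmic asymptotics of the upper tail at every scale from the standard deviation to the order of the largest possible error. Under Hall's smoothness conditions this gives the exact zones of normal approximation. For bandwidths of optimal order, the probability of exceeding the mean error by a fixed proportion changes its form at dimension four.

*AMS subject classifications:* Primary 62G07, 60F10; Secondary 60F05, 60G42.

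*Key words and phrases:* integrated square error, large deviations, martingale, relative entropy, $U$-statistic.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^p$, and put

$$f_n(x)=(nh^p)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\},\qquad I_n=\int\{f_n(x)-f(x)\}^2dx .$$

Hall [13, Theorem 2] proved that $I_n$ is asymptotically normal whenever $h\to0$ and $nh^p\to\infty$. He assumed a bounded, nonnegative second order kernel and a density with bounded, uniformly continuous second derivatives. Unlike the earlier result of Bickel and Rosenblatt [1], his theorem covers all dimensions and the optimal bandwidth. It describes deviations of a bounded number of standard deviations. Here we find how far the normal approximation extends, and what replaces it in the upper tail.

Write $m=nh^p$, $R=\int K^2$ and $v\sim n^2\operatorname{var}(I_n)$. Under Hall's conditions $v$ is of order $nh^4+h^{-p}$, and our results have the following consequences for an upward deviation of $x$ standard deviations.

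(i) The normal approximation has vanishing relative error in the zone $x=o(v^{1/6})$, and in no larger zone.

(ii) On the logarithmic scale, the exact zone is $x=o(v^{1/2})$ if $v=O(m)$. If $v/m\to\infty$, the zone ends at $x\sim(3m/8R)^{1/3}v^{1/6}\log^{2/3}(v/m)$.

(iii) Suppose also that $\nabla^2f$ is square integrable and that $h$ asymptotically minimises $E(I_n)$. For $p\le4$, $-\log P\{I_n>(1+\varepsilon)E(I_n)\}$ is of order $n^{p/(p+4)}$, with a constant which we identify. For $p\ge5$,

$$-\log P\{I_n>(1+\varepsilon)E(I_n)\}\sim\frac{p-4}{4}\Big(\frac{\varepsilon n}{p+4}\Big)^{1/2}\log n ,$$

which depends on neither $f$ nor $K$.

These statements follow from Theorem 2, which requires no derivatives of $f$. Beyond deviations of order $v^{1/6}$ our results are logarithmic and concern the upper tail only.

Hall's underlying theorem for degenerate $U$-statistics has been generalised by de Jong [4], and made quantitative by Döbler and Peccati [6] and Döbler [5], among others. Those bounds control absolute error, so they do not determine probabilities as small as the ones considered here. The inequalities of Giné, Latała and Zinn [10] hold at all scales, but are upper bounds with unspecified constants.

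The closest work on $I_n$ that we know is by Giné and Mason [11]. They proved a law of the iterated logarithm for $p=1$, using the Komlós–Major–Tusnády approximation and moderate deviations of weighted chi-square variables. Schulte and Thäle [17] derived Cramér-type theorems for $U$-statistics of Poisson processes from cumulant bounds, and Mirakhmedov [15] studied large deviations for statistics of multinomial cell counts. Chatterjee and Harel [3] showed that a fixed proportional excess of edges in a random geometric graph comes from one cluster, at a cost of the same form as in (iii). The transition in (ii) resembles that for sums of variables with stretched exponential tails; see Nagaev [16]. We know of no earlier determination of the zones (i) and (ii), or of the upper tail of $I_n$ across scales.

Our proofs start from Hall's martingale. We add to it the value function of a linear-quadratic control problem, and so obtain a process whose exponential is nearly a martingale. For larger deviations we represent probabilities by relative entropies of controlled samples, in the manner of Dupuis and Ellis [7]. The main step is to show that the small and large parts of the control act additively on $I_n$.

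Section 2 treats $U$-statistics with variable kernels, and Section 3 expresses $I_n$ in that form. The results for $I_n$ are in Section 4, and the lemmas stated there are proved in Section 5. Throughout, $C$ and $c$ are positive constants not depending on $n$.

## 2. RELATIVE ERROR IN THE CENTRAL LIMIT THEOREM FOR $U$-STATISTICS

In this section $X_1,\dots,X_n$ are independent with any common law, and $\|\cdot\|_q$ is the $L^q$ norm for that law. We write $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the inner product, extended bilinearly to complex functions. Consider

$$T=\sum_{i=1}^na(X_i)+\frac2n\sum_{1\le i<j\le n}H(X_i,X_j).\tag{2.1}$$

Here $a$ and $H$ are bounded for each $n$ and may depend on $n$, $H$ is symmetric, and $Ea(X_1)=EH(x,X_1)=0$. Define

$$(\mathcal H\chi)(x)=E\{H(x,X_1)\chi(X_1)\},\qquad v=n\|a\|^2+2\operatorname{tr}\mathcal H^2 .$$

Then $\operatorname{var}T=v\{1+O(n^{-1})\}$. We assume that, for a fixed $M>0$,

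$$\begin{gathered}0\le\mathcal H\le M\ \text{ as an operator on }L^2,\qquad v\to\infty,\qquad v=o(n),\\ \sup_xE|H(x,X_1)|=O(1),\qquad\sup_xEH^2(x,X_1)=O(v).\end{gathered}\tag{2.2}$$

For $|z|<1/(2M)$ let

$$\Lambda(z)=\tfrac12nz^2\langle a,(1-2z\mathcal H)^{-1}a\rangle-\tfrac12\operatorname{tr}\{\log(1-2z\mathcal H)+2z\mathcal H\}.$$

This is the cumulant generating function of the Gaussian analogue of $T$. Expanding in powers of $z$,

$$\Lambda(z)=\sum_{j\ge2}c_jz^j,\qquad c_2=v/2,\qquad0\le c_j\le(2M)^{j-2}v/2 .\tag{2.3}$$

Put $H_x=H(\cdot,x)$ and, for $0\le k\le n$,

$$a_k=a+\frac2n\sum_{j\le k}H_{X_j},\quad T_k=\sum_{j\le k}a_{j-1}(X_j),\quad r_k=1-\frac kn,\quad G_k=(1-2zr_k\mathcal H)^{-1},$$

$$V_k(z)=zT_k+\tfrac12nr_kz^2\langle a_k,G_ka_k\rangle+\frac{2z^2}n\sum_{j>k}r_j\operatorname{tr}(\mathcal H^2G_j).$$

The next estimates are uniform for $|z|\le\theta_0<1/(2M)$. The last term of $V_0$ is a Riemann sum for the trace term of $\Lambda$, so

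$$V_n(z)=zT,\qquad V_0(z)=\Lambda(z)+O(|z|^2v/n).\tag{2.4}$$

Substitute $a_k=a_{k-1}+2n^{-1}H_{X_k}$ in $V_k$, and use the identities

$$1+2zr_k\mathcal HG_k=G_k,\qquad r_{k-1}G_{k-1}-r_kG_k=n^{-1}G_{k-1}G_k .$$

Since $G_{k-1}-G_k$ has norm $O(|z|/n)$, we obtain

$$V_k-V_{k-1}=\varphi_k(X_k)-\tfrac12\langle\varphi_k,\varphi_k\rangle+\gamma_k(X_k)+O(|z|^3\|a_{k-1}\|^2/n),\tag{2.5}$$

where

$$\varphi_k=zG_ka_{k-1},\qquad\gamma_k(x)=2n^{-1}z^2r_k\{\langle H_x,G_kH_x\rangle-\operatorname{tr}(\mathcal H^2G_k)\}.$$

Both functions have mean zero under the law of $X_1$, and $|\gamma_k|\le C|z|^2v/n$.

**THEOREM 1.** *Assume (2.2), and that for some positive $\varepsilon_n\to0$,*

$$P\Big\{\max_{k\le n}\big(\|a_k\|_\infty^3+n\|a_k\|_3^3\big)>\varepsilon_nv\Big\}\le\exp(-v^{1/3}/\varepsilon_n).\tag{2.6}$$

*Let $\kappa=\Lambda'''(0)v^{-3/2}$. For each $A>0$, uniformly in $0\le x\le Av^{1/6}$,*

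$$P(\pm T>xv^{1/2})=\{1-\Phi(x)\}\exp(\pm\kappa x^3/6)\{1+o(1)\}.$$

*Proof of Theorem 1.* The sequence $D_k=n\|a_k\|^2-n\|a\|^2-4(k/n)\operatorname{tr}\mathcal H^2$ is a martingale, with increments

$$4(\mathcal Ha_{k-1})(X_k)+4n^{-1}(\|H_{X_k}\|^2-\operatorname{tr}\mathcal H^2).$$

Let $N$ be the first $k$ at which $|D_k|>v/2$ or $\|a_k\|_\infty^3+n\|a_k\|_3^3>\varepsilon_nv$, with $N=n$ if there is none. For $k\le N$ we have $n\|a_{k-1}\|^2\le3v$, and the $k$th increment is bounded by $Cv^{1/3}$ and has conditional variance at most $Cv/n$.

By Freedman's inequality [9], a martingale with increments bounded by $d$ and total conditional variance at most $\sigma^2$ reaches the level $y$ with probability at most $\exp\{-y^2/(2\sigma^2+2dy)\}$. Hence

$$P(N<n)\le\exp(-v^{1/3}/\varepsilon_n)+2\exp(-cv^{2/3}).\tag{2.7}$$

By the spectral theorem,

$$V_k(z)-zT_k=\sum_j\frac{\beta_jz^2}{1-d_jz},$$

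where the $\beta_j\ge0$ are summable and $0\le d_j\le2M$. Each term is the cumulant generating function of a centred compound Poisson variable with exponential jumps, or of a normal variable if $d_j=0$. On an enlarged probability space there is therefore a variable $T^*$ such that

$$T^*=T\ \text{ on }\{N=n\},\qquad\Psi(z)\equiv Ee^{zT^*}=Ee^{V_N(z)} .$$

Fix $A'>0$, and let $z=\theta+i\xi$ satisfy $|z|\le A'v^{-1/3}$. If $k<N$ and $n$ is large, then

$$2\sum_j\beta_j=r_k\{n\|a_k\|^2+2(r_k-n^{-1})\operatorname{tr}\mathcal H^2\}\ge r_kv/3 .$$

The second derivative of $z^2/(1-d_jz)$ has real part at least 1 for small $|z|$. Taylor's formula now gives

$$\operatorname{Re}V_k(z)\le V_k(\theta)-\xi^2r_kv/12,\qquad k<N.\tag{2.8}$$

By (2.2) and Schur's test, $\mathcal H$ has bounded norm on every $L^q$, and hence so does $G_k$ for these $z$. Thus, for $k\le N$, we have $\|\varphi_k\|_\infty=o(1)$, and each of

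$$\|\varphi_k\|_3^3,\quad\|\varphi_k\|^4,\quad\|\varphi_k\|\,\|\gamma_k\|_\infty,\quad\|\gamma_k\|_\infty^2,\quad|z|^3\|a_{k-1}\|^2/n$$

is $o(n^{-1})$, with uniform nonrandom bounds. Expanding the exponential of (2.5),

$$E\{e^{V_k(z)-V_{k-1}(z)}\mid X_1,\dots,X_{k-1}\}=1+o(n^{-1})\quad\text{on }\{k\le N\}.$$

For real $z$ this implies $Ee^{V_{k\wedge N}(\theta)}\le2e^{V_0(\theta)}$. For complex $z$, we sum the increments of $Ee^{V_{k\wedge N}(z)}$ and use (2.8) to get

$$|\Psi(z)-e^{V_0(z)}|\le o(n^{-1})\,e^{V_0(\theta)}\sum_{k=0}^{n-1}e^{-\xi^2r_kv/12}=\frac{o(1)\,e^{V_0(\theta)}}{1+\xi^2v}.\tag{2.9}$$

Taking $\theta=0$ proves the central limit theorem, and so the result for bounded $x$.

Now let $x\to\infty$ with $x\le Av^{1/6}$, and put $\theta=xv^{-1/2}$. Let $\tilde E$ be expectation after tilting by $e^{\theta T^*}/\Psi(\theta)$. Set $S=v^{-1/2}T^*-x$ and $\chi(\omega)=\tilde Ee^{i\omega S}$. By (2.3), $\Lambda'(\theta)=xv^{1/2}+o(v^{1/2})$, so (2.4) and (2.9) give $\chi(\omega)\to e^{-\omega^2/2}$. Also, (2.8) and (2.9) give $|\chi(\omega)|\le C/(1+\omega^2)$ whenever $\omega/x$ lies in a fixed bounded set.

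If $F$ is continuous and integrable with compactly supported Fourier transform $\hat F$, dominated convergence yields

$$x\tilde EF(xS)=(2\pi)^{-1}\int\hat F(\omega/x)\chi(\omega)\,d\omega\to(2\pi)^{-1/2}\int F .$$

The function $e^{-y}1(y>0)$ has majorants and minorants of this kind whose integrals are arbitrarily close to 1 (Graham and Vaaler [12]). Consequently

$$P(T^*>xv^{1/2})=\Psi(\theta)e^{-x^2}\tilde E\{e^{-xS}1(S>0)\}\sim\frac{e^{\Lambda(\theta)-x^2}}{x(2\pi)^{1/2}} .$$

Finally $\Lambda(\theta)=x^2/2+\kappa x^3/6+o(1)$ by (2.3), and the probability in (2.7) is negligible in comparison. The lower tail follows in the same way with $\theta=-xv^{-1/2}$. ∎

## 3. INTEGRATED SQUARE ERROR AS A $U$-STATISTIC

From now on we impose the following *basic conditions*:

*$K$ is a bounded probability density on $\mathbb R^p$; the density $f$ is uniformly continuous; and $h$ is nonrandom, with $h\to0$ and $nh^p\to\infty$.*

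Such an $f$ vanishes at infinity and so attains its maximum. Put

$$M=\max f,\qquad b=h^p,\qquad m=nb,\qquad K_h=b^{-1}K(\cdot/h).$$

We write $|\cdot|_q$ and $(\cdot,\cdot)$ for Lebesgue norms and inner products, and $\Pi\chi=\chi-\int\chi f$. With $\check K_h(x)=K_h(-x)$, let

$$L_h=\check K_h*K_h,\qquad g=\check K_h*(K_h*f-f),\qquad\mathcal L\chi=L_h*(f\chi),$$

$$H(x,y)=\big(K_h(\cdot-x)-K_h*f,\ K_h(\cdot-y)-K_h*f\big).$$

Up to an additive constant, $nI_n$ equals $n^{-1}\sum_{i,j}H(X_i,X_j)+2\sum_ig(X_i)$. Also $H(x,x)+2L_h*f(x)$ is constant. Hence

$$T\equiv n\{I_n-E(I_n)\}$$

has the form (2.1), with $a=2\Pi g-2n^{-1}\Pi(L_h*f)$. Uniform continuity of $f$ gives $|g|_\infty\to0$ and $\|a\|_\infty\to0$.

We have $\mathcal H=\Pi\mathcal L\Pi$ and $\langle\chi,\mathcal L\chi\rangle=|K_h*(f\chi)|_2^2\ge0$. Since $L_h$ is a symmetric probability density, $\mathcal L$ has norm at most $M$ on every $L^q(f)$.

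The operator $\mathcal H-\mathcal L$ has rank at most two, so $\operatorname{tr}\mathcal H^j=\operatorname{tr}\mathcal L^j+O(1)$ for each $j\ge2$. Write the latter trace as a $j$-fold integral, rescale, and apply dominated convergence. This gives

$$b\operatorname{tr}\mathcal H^j\to(2\pi)^{-p}\int|\hat K|^{2j}\int f^j,\qquad j\ge2,\tag{3.1}$$

where $\hat K$ is the characteristic function of $K$.

In particular $c/b\le v=o(n)$. As $0\le L_h\le R/b$, we also have $E|H(x,X_1)|\le4M$ and $EH^2(x,X_1)\le C/b$. Thus (2.2) holds. From now on $v$, $\Lambda$ and $\kappa$ refer to this $a$ and $H$.

## 4. TAIL PROBABILITIES FOR INTEGRATED SQUARE ERROR

The argument has four steps. The basic conditions are in force in all the lemmas.

(i) *The normal zone.* Theorem 1 applies because of the following fact.

**LEMMA 1.** *Condition (2.6) holds.*

(ii) *The rate function.* A large error can arise from a small distortion of the whole sample, or from a cluster of observations. The first has cost

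$$\Lambda^*(t)=\sup_{0\le\theta<1/(2M)}\{\theta t-\Lambda(\theta)\},\qquad t\ge0 .$$

For the second, let $\psi(x)=(1+x)\log(1+x)-x$ and

$$\mathcal E(w)=M\int\psi(w/M),\qquad J(y)=\inf\{\mathcal E(w):w\in L^1,\ w\ge0,\ |K*w|_2^2\ge y\}.$$

The function $J$ depends only on $K$ and $M$. The least cost of a combination of the two is

$$\rho(t)=\min_{0\le s\le t}\{\Lambda^*(t-s)+mJ(s/m)\}.\tag{4.1}$$

**LEMMA 2.** (a) *$J$ is continuous and nondecreasing, $J(y)/y$ is nonincreasing, and $J(y+y')\le J(y)+y'/(2M)$. Moreover*

$$J(y)\sim y/(2M)\quad(y\to0),\qquad J(y)\sim\tfrac12(y/R)^{1/2}\log y\quad(y\to\infty).$$

(b) *Let $0<y_n\to y_\infty\in[0,\infty]$ and $\varepsilon>0$. There is a bounded, compactly supported probability density $w_0$ such that, with $\alpha_n=y_n^{1/2}/|K*w_0|_2$, we have $\mathcal E(\alpha_nw_0)\le(1+\varepsilon)J(y_n)$ for large $n$. If $y_\infty=\infty$, then $|K*w_0|_2^2$ may be taken arbitrarily close to $R$.*

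(c) *$\Lambda^*$ has Lipschitz constant $1/(2M)$ and satisfies $c\min(t^2/v,t)\le\Lambda^*(t)\le t^2/(2v)$. If $t=o(v)$, then $\Lambda^*(t)\sim t^2/(2v)$. The function $\rho(t)$ is nondecreasing, and $\rho(t)/t^2$ is nonincreasing.*

(d) *If $t=o(m)$, then $\rho(t)\sim\Lambda^*(t)$. If $t/m\to\infty$, then*

$$\rho(t)\sim\min_{0\le\alpha\le1}\Big\{\frac{(1-\alpha)^2t^2}{2v}+\frac12\Big(\frac{\alpha tm}R\Big)^{1/2}\log\frac tm\Big\}.\tag{4.2}$$

(iii) *Controlled samples.* On a filtered probability space with measure $Q$, let $X_1',\dots,X_n'$ be adapted. We call this a controlled sample if, given $\mathcal F_{k-1}$, the variable $X_k'$ has density $f(1+u_k)$ with $|u_k|\le1$. Put $B=\frac12\sum_k\|u_k\|^2$. Let $T'$, $a_k$ and $\varphi_k$ be given by the formulae of Section 2, evaluated at this sample with $z=\theta$.

**LEMMA 3.** *Let $|\theta|\le\theta_0<1/(2M)$ and $Y=\theta^2v+E_QB$. Uniformly over controlled samples,*

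$$E_Q\Big|\theta T'-\Lambda(\theta)-B+\tfrac12\sum_k\|\varphi_k-u_k\|^2\Big|\le C\{Y^{1/2}+Y(v/n)^{1/2}\}.$$

Suppose a second adapted sample $X_1,\dots,X_n$ has conditional densities $f(1+u_k)+w_k$, and let $T$ be the value of (2.1) at that sample. Define

$$U=f\sum_ku_k,\quad W=\sum_kw_k,\quad s=n^{-1}|K_h*W|_2^2,\quad\nu=\sum_kQ(X_k\ne X_k').$$

The symbols $o_Q$ and $O_Q$ refer to $Q$-probability.

**LEMMA 4.** *If $t=t_n>0$, $E_QB=O(t)$ and $\nu b^{-1/6}m^{-1/2}=o(t)$, then*

$$T=T'+s+\frac2n(K_h*U,K_h*W)+2\sum_k\{g(X_k)-g(X_k')\}+o_Q(t+s).\tag{4.3}$$

(iv) *Matching bounds.* Let $t=t_n$ satisfy

$$t/v^{1/2}\to\infty,\qquad\limsup\,th^p/n<R .\tag{4.4}$$

Since $I_n\le Rh^{-p}+M$, the second requirement excludes only the extreme end of the range of $T$.

**LEMMA 5.** *Under (4.4), $\log P(T>t)\le-\{1+o(1)\}\rho(t)$.*

**LEMMA 6.** *Under (4.4), $\log P(T>t)\ge-\{1+o(1)\}\rho(t)$.*

Theorem 1 and Lemmas 1, 5 and 6 give the main result. Write $Z_n=nv^{-1/2}\{I_n-E(I_n)\}$, and recall that $v=n^2\operatorname{var}(I_n)\{1+O(n^{-1})\}$.

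**THEOREM 2.** *Let $K$ be a bounded probability density and $f$ a uniformly continuous density on $\mathbb R^p$. Suppose $h\to0$ and $nh^p\to\infty$.*

(a) *For each $A>0$, uniformly in $0\le x\le Av^{1/6}$,*

$$P(\pm Z_n>x)=\{1-\Phi(x)\}\exp(\pm\kappa x^3/6)\{1+o(1)\}.$$

(b) *For every sequence $t$ satisfying (4.4), with $\rho$ defined by (4.1),*

$$-\log P\{I_n-E(I_n)>t/n\}\sim\rho(t).$$

The conclusions become more explicit under *Hall's conditions*. These add to the basic conditions that $\int z_iK(z)dz=0$, that $\int z_iz_jK(z)dz=\mu\delta_{ij}$ with $\mu<\infty$, and that $f$ has bounded, uniformly continuous second partial derivatives. For $|\theta|<1/(2M)$ define

$$\Lambda_1(\theta)=\tfrac12\mu^2\theta^2\min_{d\in\mathbb R}\int\frac{(\nabla^2f-d)^2f}{1-2\theta f},$$

$$\Lambda_2(\theta)=-\frac1{2(2\pi)^p}\iint\big[\log\{1-2\theta f(x)|\hat K(\xi)|^2\}+2\theta f(x)|\hat K(\xi)|^2\big]\,dx\,d\xi .$$

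**LEMMA 7.** *Under Hall's conditions,*

$$\Lambda(\theta)=nh^4\{\Lambda_1(\theta)+o(1)\}+h^{-p}\{\Lambda_2(\theta)+o(1)\}$$

*locally uniformly in $|\theta|<1/(2M)$, and likewise for each derivative at zero. The second and third derivatives of $\Lambda_1$ and $\Lambda_2$ at zero are positive. In particular $cv\le\Lambda'''(0)\le Cv$.*

Thus $v\sim nh^4\Lambda_1''(0)+h^{-p}\Lambda_2''(0)$, and the case of fixed $x$ in Theorem 2(a) gives all three cases of [13, Theorem 2].

**COROLLARY 1.** *Assume Hall's conditions, and let $x_n\to\infty$.*

(a) *$P(Z_n>x)/\{1-\Phi(x)\}\to1$ uniformly on $[0,x_n]$ if and only if $x_n=o(v^{1/6})$.*

(b) *If $v=O(m)$, then $\log P(Z_n>x)/\log\{1-\Phi(x)\}\to1$ uniformly on $[0,x_n]$ if and only if $x_n=o(v^{1/2})$.*

(c) *If $v/m\to\infty$, the convergence in* (b) *holds if and only if $\limsup x_n/x_n^*\le1$, where*

$$x_n^*=\Big(\frac{3m}{8R}\Big)^{1/3}v^{1/6}\log^{2/3}(v/m).$$

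*Proof.* Part (a) holds because $\kappa v^{1/2}$ is bounded away from zero and infinity. For the other parts put $t=xv^{1/2}$, with $x\to\infty$. We must decide when $\rho(t)\sim t^2/(2v)$.

If $v=O(m)$ and $t=o(v)$, this relation follows from Lemma 2(c), (d). It fails at $t=dv$ for every fixed $d>0$, since $\rho\le\Lambda^*$ and $\Lambda(\theta)\ge v(\theta^2/2+c\theta^3)$ for $\theta\ge0$. This proves (b).

If $v/m\to\infty$, then $t^*=x_n^*v^{1/2}$ satisfies $t^*/m\to\infty$ and $t^*=o(v)$. It is enough to consider $t=O(t^*)$. When $t=O(m)$ we have $mJ(s/m)\ge cs$ for $s\le t$, and the relation holds because $t/v\to0$. When $t/m\to\infty$, (4.2) gives

$$\rho(t)\sim\frac{t^2}{2v}\min_{0\le\alpha\le1}\{(1-\alpha)^2+\beta\alpha^{1/2}\},\qquad\beta=v(m/R)^{1/2}t^{-3/2}\log(t/m).$$

The minimum equals 1 exactly when $\beta\ge\max_\alpha\alpha^{1/2}(2-\alpha)=(32/27)^{1/2}$. Now $\beta$ decreases in $t$ for $t>2m$, and at $t=dt^*$ it converges to $(32/27)^{1/2}d^{-3/2}$. This proves (c). ∎

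**COROLLARY 2.** *Assume Hall's conditions, $\int(\nabla^2f)^2<\infty$, and $nh^{p+4}\to\lambda\in(0,\infty)$. Put $\Gamma=1+\lambda\mu^2\int(\nabla^2f)^2/(4R)$ and*

$$\Lambda_\infty^*(y)=\sup_{0\le\theta<1/(2M)}\{\theta y-\lambda\Lambda_1(\theta)-\Lambda_2(\theta)\}.$$

*Then for each $\varepsilon>0$,*

$$-\log P\{I_n>(1+\varepsilon)E(I_n)\}\sim\begin{cases}h^{-p}\Lambda_\infty^*(\varepsilon\Gamma R),&p\le3,\\[4pt] h^{-4}\displaystyle\min_{0\le s\le\varepsilon\Gamma R}\{\Lambda_\infty^*(\varepsilon\Gamma R-s)+\lambda J(s/\lambda)\},&p=4,\\[8pt] \dfrac{p-4}{2(p+4)}(\varepsilon\Gamma n)^{1/2}\log n,&p\ge5 .\end{cases}$$

*Proof.* The usual expansion of the mean [13, Section 4] is $E(I_n)\sim\Gamma R/m$. We therefore apply Theorem 2(b) with $t\sim\varepsilon\Gamma R/b$.

By concavity, restricting $\theta$ to $[0,(1-\delta)/(2M)]$ leaves at least a fraction $1-\delta$ of the supremum defining $\Lambda^*$ or $\Lambda_\infty^*$. So Lemma 7 gives $b\Lambda^*(y/b)\to\Lambda_\infty^*(y)$ locally uniformly.

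The ratio $t/m$ is of order $n^{(p-4)/(p+4)}$. For $p\le3$ use Lemma 2(d). For $p=4$ use (4.1) and $mb\to\lambda$. For $p\ge5$ use (4.2), noting that $t^2/v$ is of order $n^{p/(p+4)}$, which dominates $n^{1/2}\log n$. ∎

The asymptotically optimal $\lambda$ gives $\Gamma=1+p/4$, and hence statement (iii) of the Introduction.

## 5. PROOFS OF LEMMAS

We begin with an estimate used several times. For a controlled sample, which includes the case $u_k=0$, put

$$\zeta_k=n^{-1}\sum_{j\le k}\big[K_h(\cdot-X_j')-K_h*\{f(1+u_j)\}\big].$$

For $q\ge2$, Rosenthal's martingale inequality [14, Theorem 2.12] gives

$$E_Q|\zeta_k(x)|^q\le C\big[\{n^{-1}(K_h^2*f)(x)\}^{q/2}+n^{1-q}(K_h^q*f)(x)\big].$$

Integration in $x$ gives the first of the following bounds, and Hölder's inequality gives the second:

$$E_Q|\zeta_k|_q^q\le Cm^{-q/2},\qquad|\check K_h*\zeta_k|_\infty\le Cb^{-1/q}|\zeta_k|_q .\tag{5.1}$$

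From the definition of $H$ we also have

$$a_k=a+\frac2n\sum_{j\le k}\mathcal Hu_j+2\Pi(\check K_h*\zeta_k).\tag{5.2}$$

*Proof of Lemma 1.* Take $u_j=0$ in (5.1) and (5.2). For large $n$,

$$\|a_k\|_\infty^3+n\|a_k\|_3^3\le C(1+v\|a\|_\infty+n|\zeta_k|_3^3).$$

We use Talagrand's inequality in the following form [2]. Let $S$ be a sum of independent, identically distributed, centred elements of a separable Banach space, each of norm at most $d$. Let $\sigma^2$ bound the variance of every norm-one linear functional of $S$. Then

$$P\{\|S\|>2E\|S\|+C(\sigma y^{1/2}+dy)\}\le e^{-y}.$$

For $\zeta_k$ in $L^3(\mathbb R^p)$ we may take $d=Cb^{-2/3}/n$. Young's inequality $|\check K_h*\chi|_2\le|K_h|_{6/5}|\chi|_{3/2}$ allows $\sigma^2=Cb^{-1/3}/n$. With $y=m^{1/6}v^{1/3}$,

$$n(E|\zeta_k|_3)^3\le Cm^{-1/2}v,\qquad n\sigma^3y^{3/2}\le Cm^{-1/4}v^{1/2},\qquad nd^3y^3\le Cm^{-3/2}v .$$

Etemadi's inequality [8] for partial sums of independent vectors states that $P(\max_k\|S_k\|>3r)\le3\max_kP(\|S_k\|>r)$. It gives

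$$P\big(n\max_k|\zeta_k|_3^3>Cm^{-1/4}v\big)\le3e^{-y}.$$

So (2.6) holds with $\varepsilon_n=C(\|a\|_\infty+v^{-1}+m^{-1/6})$. ∎

*Proof of Lemma 2.* On $(0,\infty)$, $\psi(x)/x$ increases and $\psi(x)/x^2$ decreases from $1/2$. Hence $\mathcal E(dw)\le d^2\mathcal E(w)$ for $d\ge1$. It follows that $J(y)/y$ is nonincreasing. As $J$ is nondecreasing, it is continuous on $(0,\infty)$. Truncation and rescaling show that the infimum defining $J$ may be restricted to bounded, compactly supported $w$.

If $w$ is a multiple of the indicator of a ball, then $\mathcal E(w)\le|w|_2^2/(2M)$, and $|K*w|_2/|w|_2\to1$ as the radius grows. Adding such a function on a disjoint support, and using $K\ge0$, gives $J(y+y')\le J(y)+y'/(2M)$. In particular $J(y)\le y/(2M)$.

If $w_0$ is the uniform density on a ball, then $\mathcal E(\alpha w_0)\sim\alpha\log\alpha$ as $\alpha\to\infty$, and $|K*w_0|_2^2\to R$ as the radius shrinks. This gives the asserted upper bound for $J$ at infinity.

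For the lower bounds, write $w_1=w1(w\le AM)$ and $w_2=w-w_1$. Then $|K*w|_2\le|w_1|_2+R^{1/2}|w_2|_1$, and the monotonicity properties of $\psi$ yield

$$y^{1/2}\le\{MJ(y)A^2/\psi(A)\}^{1/2}+R^{1/2}J(y)A/\psi(A).$$

As $y\to0$ with $A$ fixed, the last term is $O(y)$; we then let $A\to0$. As $y\to\infty$ take $A=y^{1/2}/\log^2y$. The first term on the right is then $o(y^{1/2})$, and $\psi(A)/A\sim\frac12\log y$. This proves (a).

For (b), take $w_0$ uniform on a large ball if $y_\infty=0$, and uniform on a small ball if $y_\infty=\infty$. Otherwise take it proportional to a bounded, compactly supported near-minimiser for $J(y_\infty)$.

In (c) the Lipschitz property is immediate. By (2.3),

$$v\theta^2/2\le\Lambda(\theta)\le v\theta^2/\{2(1-2M\theta)\},\qquad\theta\ge0 .$$

This gives the upper bound on $\Lambda^*$. The lower bounds follow on taking $\theta=\min\{t/(2v),1/(4M)\}$, or $\theta=t/v$ when $t=o(v)$. Since $\Lambda(\theta)/\theta^2$ increases, $\Lambda^*(dt)\le d^2\Lambda^*(t)$ for $d\ge1$. The assertions about $\rho$ follow on writing $s=\alpha t$ in (4.1).

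If $t=o(m)$, then $mJ(s/m)\sim s/(2M)$ uniformly in $0<s\le t$. The Lipschitz property then gives $\rho(t)\sim\Lambda^*(t)$.

Finally let $t/m\to\infty$, and put $\ell=\frac12(tm/R)^{1/2}\log(t/m)=o(t)$. By (a) and monotonicity, $mJ(\alpha t/m)/\ell\to\alpha^{1/2}$ uniformly on $[0,1]$. Pass to a subsequence along which $v\ell/t^2$ has a limit in $[0,\infty]$.

If this limit is positive and finite, then $t=o(v)$, and (4.2) follows from (c). If it is infinite, then again $t=o(v)$; the minimising $\alpha$ tends to 0 on both sides of (4.2), and both are asymptotic to $t^2/(2v)$. If it is zero, then $\Lambda^*(\varepsilon t)/\ell\to\infty$ for each $\varepsilon>0$; the minimising $\alpha$ tends to 1, and both sides are asymptotic to $\ell$. ∎

*Proof of Lemma 3.* By (5.1) and (5.2), $nE_Q\|a_k\|^2\le C(v+E_QB)$. Hence $E_Q\sum\|\varphi_k\|^2\le CY$.

The identity (2.5) is algebraic, so it holds for the controlled sample. In it, the conditional mean of $(\varphi_k+\gamma_k)(X_k')$ is $\langle\varphi_k+\gamma_k,u_k\rangle$. The martingale obtained by subtracting these means has variance at most $C(Y+\theta^4v^2/n)\le CY$. Furthermore,

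$$E_Q\sum_k|\langle\gamma_k,u_k\rangle|\le C\theta^2(v/n)(nE_QB)^{1/2}\le CY(v/n)^{1/2}.$$

The remainders in (2.4) and (2.5) contribute $O(Y/n)$ in mean. The lemma follows on summing (2.5) and using

$$\langle\varphi_k,u_k\rangle-\tfrac12\|\varphi_k\|^2=\tfrac12\|u_k\|^2-\tfrac12\|\varphi_k-u_k\|^2 .\qquad∎$$

*Proof of Lemma 4.* Let $f_n'$ be the estimator based on the controlled sample, and put $S=n(f_n-f_n')$. Then

$$T-T'=n^{-1}|S|_2^2+2(f_n'-f,S),\qquad f_n'-f=(K_h*f-f)+n^{-1}K_h*U+\zeta_n .$$

The term $K_h*f-f$ produces the sum involving $g$ in (4.3). By (5.1) with $q=6$,

$$|(\zeta_n,S)|\le2|\check K_h*\zeta_n|_\infty\,\#\{k:X_k\ne X_k'\}=O_Q(\nu b^{-1/6}m^{-1/2})=o_Q(t).$$

Next, $S_0=S-K_h*W$ is a sum of martingale differences in $L^2(\mathbb R^p)$, and $E_Q|S_0|_2^2\le2R\nu/b$. So $n^{-1}|S_0|_2^2=O_Q(\nu/m)=o_Q(t)$. Also $n^{-1}|U|_2^2\le2MB=O_Q(t)$. By the Cauchy–Schwarz inequality, replacing $S$ by $K_h*W$ in the remaining two terms causes an error $o_Q(t+s)$. ∎

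In the next two proofs we write $\rho=\rho(t)$. Lemma 2 gives $\rho\ge c\min(t^2/v,t,m)$. Together with (4.4) and $v\ge c/b$, it shows that

$$\rho\to\infty,\qquad\rho\le t^2/(2v),\qquad\rho\le t/(2M),\qquad b^{-1/6}=O(t^{1/3}).\tag{5.3}$$

We pass to subsequences whenever convenient.

*Proof of Lemma 5.* We have $\rho\le mJ(t/m)\le C(tm)^{1/2}\log(2+t/m)$ and $t/m\le R/b^2$. With (5.3), these imply

$$\Delta_n\equiv\frac\rho t\big(|g|_\infty+b^{-1/6}m^{-1/2}\big)+\frac{\rho^2}{nt}\to0 .$$

We may assume that $-\log P(T>t)\le\rho$. Let $Q$ be the law of the sample conditioned on $T>t$, and let $f(1+\eta_k)$ be the conditional density of $X_k$ under $Q$ given its predecessors. The chain rule for relative entropy gives

$$-\log P(T>t)=E_Q\mathcal C,\qquad\mathcal C=\sum_k\int f\psi(\eta_k).\tag{5.4}$$

We first choose a level that separates small from large values of $\eta_k$. Let $\delta_j=\exp(-2^j)$, and let $l\to\infty$ so slowly that $\Delta_n/\delta_{2l}^2\to0$. The $l$ intervals $(\delta_j^2,\delta_j]$, $l\le j<2l$, are disjoint. Hence one of these levels, $\delta$ say, satisfies

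$$\delta\to0,\qquad\Delta_n/\delta^2\to0,\qquad E_Q\sum_k\int f\psi(\eta_k)1(\delta^2<|\eta_k|\le\delta)\le\rho/l .\tag{5.5}$$

Put

$$\eta_k^*=\eta_k1(|\eta_k|>\delta),\qquad u_k=\Pi(\eta_k-\eta_k^*),\qquad w_k=f\,\Pi\eta_k^* .$$

Then $|u_k|\le2\delta$ and $f(1+\eta_k)=f(1+u_k)+w_k$. Construct $(X_k,X_k')$ successively, by maximal coupling of the densities $f(1+\eta_k)$ and $f(1+u_k)$. The first sample still has the conditioned law.

We have $\psi(x)\ge(1-\delta)x^2/2$ for $|x|\le\delta$, and $\psi(x)\ge\psi(|x|)\ge\delta|x|/3$ for $|x|>\delta$. Therefore

$$E_QB\le2\rho,\qquad\nu\le E_Q\sum_k\int f|\eta_k^*|\le3\rho/\delta ,$$

and Lemma 4 applies. The sum involving $g$ in (4.3) is $O_Q(\rho|g|_\infty/\delta)=o_Q(t)$.

To treat the cross term, write $U=U_1+U_2$, where $U_1=f\sum\Pi\{\eta_k1(|\eta_k|\le\delta^2)\}$. Then

$$n^{-1}|(K_h*U_1,K_h*W)|\le2M\delta^2|W|_1=O_Q(\delta\rho),$$

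while (5.5) gives $n^{-1}|U_2|_2^2=o_Q(\rho)$. So the cross term is $o_Q(t+s)$.

Let $W_*=f\sum\eta_k^*$ and $s_*=n^{-1}|K_h*W_*|_2^2$. The difference $W_*-W$ is $f$ multiplied by a factor $O_Q(\rho/\delta)$, and $\rho^2/(n\delta^2)=o(t)$. Thus (4.3) becomes

$$t<T=T'+s_*+o_Q(t+s_*).\tag{5.6}$$

We next bound the cost of each part. By Jensen's inequality and $f\le M$,

$$\sum_k\int f\psi(\eta_k^*)\ge n\int_{f>0} f\psi\{|W_*|/(nf)\}\ge nM\int\psi\{|W_*|/(nM)\}=m\mathcal E(w),$$

where $w(x)=|W_*(hx)|/n$. Since $m|K*w|_2^2\ge s_*$, it follows that

$$\mathcal C\ge(1-\delta)B+mJ(s_*/m).\tag{5.7}$$

Fix a small $\varepsilon$ whose reciprocal is an integer, and let $\tau$ belong to the grid $\{0,\varepsilon t,2\varepsilon t,\dots,t\}$. The function $F(\theta)=\theta\tau-\Lambda(\theta)$ has $F(0)=0$ and $F''\le-v$ for $\theta\ge0$. Let $\theta_1$ be the first point of $[0,1/(2M))$ at which $F$ equals $(1-\varepsilon)\min\{\Lambda^*(\tau),\rho\}$. Then $F'(\theta_1)\ge0$, so $v\theta_1^2\le2F(\theta_1)\le2\rho$. By concavity, $\theta=(1-\varepsilon)\theta_1$ satisfies

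$$F(\theta)\ge(1-\varepsilon)^2\min\{\Lambda^*(\tau),\rho\}.$$

Lemma 3 gives $B\ge\theta T'-\Lambda(\theta)-o_Q(\rho)$, simultaneously for these finitely many values of $\theta$.

Now take $\tau$ to be the largest grid point not exceeding $\max(T',0)$. We obtain

$$B\ge(1-\varepsilon)^2\min\{\Lambda^*(\tau),\rho\}-o_Q(\rho).$$

By (5.6), $\tau+s_*\ge(1-2\varepsilon)t$ with probability tending to one. On that event (5.7), (4.1) and Lemma 2(c) give

$$\mathcal C\ge(1-\varepsilon)^3\min\{\rho(\tau+s_*),\rho\}-o_Q(\rho)\ge(1-\varepsilon)^3(1-2\varepsilon)^2\rho-o_Q(\rho).$$

As $\mathcal C\ge0$ and $\varepsilon$ is arbitrary, the lemma follows from (5.4). ∎

*Proof of Lemma 6.* Fix a small $\varepsilon>0$. We shall construct a law $Q$ for the sample under which $T=t+o_Q(t)$, and whose relative entropy satisfies

$$D(Q\|P)\le\{(1+\varepsilon)^2(1-\varepsilon)^{-1}+o(1)\}\rho .\tag{5.8}$$

This suffices. Indeed, apply the construction with $(1+\varepsilon)t$ in place of $t$, and use $\rho\{(1+\varepsilon)t\}\le(1+\varepsilon)^2\rho(t)$ and the entropy inequality $-Q(A)\log P(A)\le D(Q\|P)+\log2$.

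Let $s_0$ attain the minimum in (4.1). Let $\theta$ be the largest point of $[0,(1-\varepsilon)/(2M)]$ at which $\Lambda'(\theta)\le t-s_0$. Put $\tau=\Lambda'(\theta)$ and $s_1=t-\tau$. Either $s_1=s_0$ or $\theta=(1-\varepsilon)/(2M)$. In both cases

$$\Lambda^*(t-s_0)\ge\Lambda^*(\tau)+(1-\varepsilon)(s_1-s_0)/(2M).$$

Hence, by Lemma 2(a) and (2.3),

$$\Lambda^*(\tau)+mJ(s_1/m)\le\rho/(1-\varepsilon),\qquad v\theta^2/2\le\theta\tau-\Lambda(\theta)=\Lambda^*(\tau).\tag{5.9}$$

We first produce the deviation $\tau$. Let $\delta^2=\|a\|_\infty+m^{-1/2}$, and define a controlled sample recursively by

$$u_k=\Pi\{\varphi_k1(|\varphi_k|\le\delta)\}.$$

The function $\chi=G_ka_{k-1}$ is bounded and centred, and satisfies $\chi=a_{k-1}+2\theta r_k\Pi\mathcal L\chi$. So, for $q=2$ and $q=4$,

$$\|\chi\|_q\le\|a_{k-1}\|_q+(1-\varepsilon)\|\chi\|_q+\|\chi\|_2 .$$

Since $\|\chi\|_2\le\|a_{k-1}\|_2/\varepsilon$, we get $\|\varphi_k\|_q\le C\theta\|a_{k-1}\|_q$. Now (5.1), (5.2) and the discrete Gronwall inequality yield

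$$(E_Q\|a_k\|_q^q)^{1/q}\le C(\|a\|_q+m^{-1/2}).$$

Consequently $E_QB\le C\theta^2v=O(\rho)$, and

$$E_Q\sum_k\|\varphi_k-u_k\|^2\le\delta^{-2}E_Q\sum_k\|\varphi_k\|_4^4\le C\delta^{-2}\theta^2v(\|a\|_\infty^2+m^{-1})=o(\rho).$$

By Lemma 3,

$$E_Q|\theta T'-\Lambda(\theta)-B|=o(\rho).\tag{5.10}$$

Put $\bar\theta=\max(\theta,\rho/t)$. By (5.3) and (5.9), $\bar\theta\le1/(2M)$ and $\bar\theta^2v=O(\rho)$. Apply Lemma 3 to the same sample at $\theta\pm\beta\bar\theta$, for a small fixed $\beta>0$, and discard the nonnegative sum of squares. Subtracting (5.10) and using $\Lambda''\le Cv$, we find that

$$\beta\bar\theta\,E_Q|T'-\tau|\le C\beta^2\rho+o(\rho).$$

Since $\beta$ is arbitrary, $\bar\theta E_Q|T'-\tau|=o(\rho)$. Therefore

$$T'=\tau+o_Q(t),\qquad E_QB=\Lambda^*(\tau)+o(\rho).\tag{5.11}$$

As $|u_k|\le2\delta$, the relative entropy of this sample is $\{1+o(1)\}E_QB$. If $s_1=0$ the construction is complete.

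Otherwise we add a cluster. We may suppose that $y_n=s_1/m\to y_\infty\in[0,\infty]$. Take $w_0$ and $\alpha_n$ from Lemma 2(b), and put $\pi_n=b\alpha_n$. Then

$$n\pi_n^2=bs_1/|K*w_0|_2^2,\qquad n\pi_n\le C(s_1m)^{1/2}.\tag{5.12}$$

If $y_\infty<\infty$, then $\pi_n\to0$, and $s_1=O(\rho)$ by (5.9) and Lemma 2(a). If $y_\infty=\infty$, then (4.4) lets us choose $w_0$ so that $\pi_n<1$ eventually, and the same two results give $n\pi_n=o(\rho)$. In either case $n\pi_n^2=o(\rho)$.

Choose $x_0$, independently of the controlled sample, uniformly from a ball of volume $b^{1/2}$ centred at a point where $f=M$. Include $x_0$ in $\mathcal F_0$. Put $w(x)=\alpha_nw_0\{(x-x_0)/h\}$, so that $\int w=\pi_n$. Obtain $X_k$ by replacing $X_k'$, independently with probability $\pi_n$, by a fresh draw from $w/\pi_n$.

In the notation of Lemma 4, $\nu\le n\pi_n$ and $W=nw-\pi_n(nf+U)$. That lemma applies by (5.3) and (5.12). Moreover,

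$$n|K_h*w|_2^2=s_1,\qquad n^{-1}|W-nw|_2^2\le4Mn\pi_n^2=o(t),\tag{5.13}$$

so $s=s_1+o(t)$.

The random location makes the other terms in (4.3) negligible. The average $\bar w$ of $w$ over $x_0$ is at most $\pi_nb^{-1/2}$ and has integral $\pi_n$, so $|\bar w|_2\le\pi_nb^{-1/4}$. On its support, $f\to M$ uniformly. Conditionally on the controlled sample, the mean of $|(K_h*U,K_h*w)|$ is at most

$$|L_h*U|_2\,|\bar w|_2\le C(nB)^{1/2}\pi_nb^{-1/4}\le Cb^{1/4}(tB)^{1/2}=o_Q(t).$$

With (5.13), this disposes of the cross term.

If $y_\infty=\infty$, the sum involving $g$ is $O_Q(n\pi_n|g|_\infty)=o_Q(t)$. If $y_\infty<\infty$, replace $g$ by $\Pi g$, which does not change the sum. Since $n\|\Pi g\|^2\le Cv$, its mean absolute value is at most

$$n\int|\Pi g|\,\bar w+2n\pi_n\|\Pi g\|_1\le Cn\pi_nb^{-1/4}\|\Pi g\|\le Cb^{1/4}(s_1v)^{1/2}.$$

This is $o(t)$, because $s_1v=O(\rho v)=O(t^2)$. Thus $T=\tau+s_1+o_Q(t)=t+o_Q(t)$.

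It remains to bound the entropy. Put $\eta_k=(1-\pi_n)u_k-\pi_n$. The chain rule and convexity give

$$D(Q\|P)\le E_Q\sum_k\int f\psi(\eta_k+w/f).$$

Off the support of $w$, the $k$th integral is at most

$$\int f\psi(\eta_k)=(1-\pi_n)\int f\psi(u_k)+\psi(-\pi_n)\le\int f\psi(u_k)+\pi_n^2 .$$

On that support we use

$$\psi(\eta+x)\le(1+\varepsilon)\psi(x)+(1+\varepsilon^{-1})\eta^2,\qquad\eta\ge-1,\ x\ge0 .$$

This holds because $\psi(y)\le y^2$ for $y\ge-1$, and $\psi^{1/2}$ is increasing and subadditive on $[0,\infty)$. Also $f\psi(w/f)\le(M/f)M\psi(w/M)$. A given point lies in the support of $w$ with probability $O(b^{1/2})$, independently of the $u_k$. Altogether,

$$D(Q\|P)\le\{1+o(1)\}E_QB+\{1+\varepsilon+o(1)\}\,m\mathcal E(\alpha_nw_0)+Cn\pi_n^2 .$$

Now (5.8) follows from (5.9), (5.11) and Lemma 2(b). ∎

*Proof of Lemma 7.* Taylor's formula gives $a=\mu h^2F+o(h^2)+O(n^{-1})$ uniformly, where $F=\Pi\nabla^2f$. The last error changes $\Lambda$ by $o(1)$.

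Since $L_h$ is an approximate identity, $\mathcal H$ converges strongly on $L^2(f)$ to $\Pi f\Pi$, where $f$ acts by multiplication. Apart from that $o(1)$, the first term of $\Lambda$ is therefore

$$nh^4\big\{\tfrac12\mu^2\theta^2\langle F,(1-2\theta\Pi f\Pi)^{-1}F\rangle+o(1)\big\}.$$

Here $(1-2\theta\Pi f\Pi)^{-1}F=(\nabla^2f-d)/(1-2\theta f)$, with $d$ chosen to make this function centred. The same $d$ attains the minimum in the definition of $\Lambda_1$, which identifies the limit.

The trace term is handled by (3.1). For both terms the power series coefficients converge and are bounded by $C(2M)^j$. This gives local uniform convergence, and convergence of the derivatives at zero.

Positivity of $\Lambda_2''(0)$ and $\Lambda_2'''(0)$ is clear. Since $\Lambda_1''(0)=\mu^2\int F^2f$ and $\Lambda_1'''(0)=6\mu^2\int F^2f^2$, it remains to show that $\nabla^2f$ is not constant on $\{f>0\}$.

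If it were, the constant would be nonpositive, because $f$ attains its maximum. As $\nabla^2f$ is continuous and vanishes off the closure of that set, $f$ would be superharmonic. Then $f(x)$ would be at least the average of $f$ over the ball of radius $r$ about $x$. Both are continuous functions of $x$ with integral one, so they would be equal. Letting $r\to\infty$ gives $f=0$, a contradiction. ∎

## REFERENCES

[1] BICKEL, P. J., AND ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[2] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[3] CHATTERJEE, S., AND HAREL, M. (2020). Localization in random geometric graphs with too many edges. *Ann. Probab.* **48** 574–621.

[4] DE JONG, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

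[5] DÖBLER, C. (2023). The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.

[6] DÖBLER, C., AND PECCATI, G. (2018). Quantitative CLTs for symmetric $U$-statistics using contractions. arXiv:1802.00394.

[7] DUPUIS, P., AND ELLIS, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

[8] ETEMADI, N. (1985). On some classical results in probability theory. *Sankhyā Ser. A* **47** 215–221.

[9] FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[10] GINÉ, E., LATAŁA, R., AND ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

[11] GINÉ, E., AND MASON, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* **10** 721–752.

[12] GRAHAM, S. W., AND VAALER, J. D. (1981). A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.* **265** 283–302.

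[13] HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[14] HALL, P., AND HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[15] MIRAKHMEDOV, S. M. (2020). The probabilities of large deviations for a certain class of statistics associated with multinomial distribution. *ESAIM Probab. Stat.* **24** 581–606.

[16] NAGAEV, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

[17] SCHULTE, M., AND THÄLE, C. (2023). Moderate deviations on Poisson chaos. arXiv:2304.00876.
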